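\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Number of frequencies for multivariate stable law]
{The number of frequencies needed to approximate maximum likelihood
estimation for multivariate stable law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many values of the empirical characteristic function are needed to retain the Fisher information of a $d$-dimensional symmetric $\alpha$-stable law with a generic discrete spectral measure. The threshold is $\exp(d^{1-\alpha/2+o(1)})$. With $\exp(d^\gamma)$ optimally placed and optimally weighted frequencies, $0<\gamma\le1-\alpha/2$, the efficiency relative to maximum likelihood is $d^{-(1-\alpha/2-\gamma)+o(1)}$ for the index and the scale parameters. For location the exponent is multiplied by $2/\alpha-1$. If the number of atoms is of order $d$, the efficiency tends to zero below the threshold and stays away from zero above it. The upper bounds also hold for projection methods and composite likelihoods. They are attained by expanding a sparse recovery algorithm in trigonometric functions.
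\end{abstract}
\maketitle

\section{Introduction}
This paper determines the efficiency that estimators based on the characteristic function (ch.f.) can reach for stable laws in high dimension. Our starting point is the trigonometrically approximated maximum likelihood estimation (TMLE) of Matsui and Sueishi \cite{MS}. Following Brant \cite{Brant}, they replace the score by its projection on the sines and cosines of $k$ frequencies, which can be computed from the ch.f.\ alone. For univariate stable laws they prove efficiency under suitable refinement of the grid. In their simulations about $100$ frequencies come close to the Cram\'er--Rao bound.

The principle that an explicit ch.f.\ can replace an intractable likelihood with arbitrarily small loss goes back to Feuerverger and McDunnough \cite{FM}. Carrasco and Florens \cite{CF} developed the generalized method of moments (GMM) for a continuum of conditions, and Zabolotnii \cite{Zab} gives a recent account of the dense grid limit. The principle matters most for multivariate stable laws, whose likelihood can be evaluated only in low dimension. There one usually takes the spectral measure to be discrete \cite{BNR}, and fits it from the empirical ch.f.\ or from one-dimensional projections \cite{NPM}. A full grid is then exponentially large, as noted for instance in \cite{Tsionas}. This does not decide whether a small, well chosen grid would do. For independent components, $O(d)$ frequencies give any prescribed efficiency below one. We know of no earlier result that gives the necessary number of frequencies once there are more atoms than dimensions.

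We find this number for symmetric laws with $m$ pairs of atoms in random directions, where $m$ lies anywhere between $(1+c)d$ and a power of $d$. Let $e_k$ be the largest asymptotic efficiency obtainable from $k$ frequencies. If $\log k=d^{\gamma+o(1)}$ with $\gamma>0$, then
\[
e_k=
\begin{cases}
d^{-(1-\alpha/2-\gamma)_++o(1)}&\text{for the index and the scales},\\[2pt]
d^{-(2/\alpha-1)(1-\alpha/2-\gamma)_++o(1)}&\text{for location};
\end{cases}
\]
see Theorem \ref{thm:main}. Thus, for every $\alpha<2$, any grid of polynomial size loses all but a polynomially small fraction of the information. The same is true of exact likelihoods of polynomially many one-dimensional projections, and of the pairwise likelihood. On the other hand, an exponential grid is far more than is needed for the right order of variance. For Cauchy laws the threshold is $\exp(d^{1/2+o(1)})$.

The upper bound must allow arbitrarily large coefficients, since TMLE inverts a nearly singular covariance matrix. We use the fact that a heavy-tailed density contains a mixture component whose ch.f.\ has compact support. Conditioning on where this component occurs annihilates all large frequencies exactly. A band-limited density was used to deal with unrestricted coefficients by Eldan and Shamir \cite{ES}, in a lower bound for two-layer neural networks. Their input law is constructed for the purpose, whereas ours is prescribed.

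For the matching construction we recover the large latent variables by iterative thresholding, a standard method of compressed sensing \cite{BD}. The version with an independent matrix at each step appears in \cite{BM} as a heuristic for state evolution. We then expand the whole algorithm into a Fourier integral, and sample frequencies from it by the argument of Maurey and Barron \cite{Barron}. Deep networks are also approximated by shallow Fourier sums in \cite{VJOB}. Here the expansion has to be sharp in the exponent, and its cost must not compound over the iterations.

Section \ref{sec:tmle} defines the model and the estimators. Section \ref{sec:asy} states the results. The upper bound is proved in Appendix \ref{app:A}, and the construction and the main theorem in Appendix \ref{app:B}.

\section{Trigonometrically approximated likelihood for multivariate stable law}
\label{sec:tmle}

\subsection{Preliminary}
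Fix $0<\alpha<2$ and $K>1$. Let $A=(a_1,\dots,a_m)$ be a known $d\times m$ matrix of rank $d\ge3$. We consider the law with ch.f.
\[
\varphi(u;\theta)=\exp\Big(iu\cdot\mu-\sum_{l=1}^m|\sigma_l\,a_l\cdot u|^\alpha\Big),
\qquad \theta=(\mu,\log\sigma_1,\dots,\log\sigma_m,\alpha),
\]
whose spectral measure sits on the points $\pm a_l/|a_l|$. Here $|\cdot|$ is the Euclidean norm. The true scales are assumed to lie in $[1/K,K]$. We may write
\[
X=\mu+AZ,
\]
where the $Z_l$ are independent with ch.f.\ $\varphi_l(t)=e^{-|\sigma_lt|^\alpha}$; see \cite[Chapter 2]{ST}. We write $\E_\theta$ for expectation with $A$ held fixed. The letters $c,C$ denote positive constants that do not depend on $d$ or $m$.

The density $f_l$ of $Z_l$ lies between two positive multiples of $(1+|z|)^{-1-\alpha}$. The univariate family is differentiable in quadratic mean, and its scores $S_l^\mu,S_l^\sigma,S_l^\alpha$ for location, log-scale and index are $O(\log(2+|z|))$ \cite{DuM,Matsui}. Differentiability in quadratic mean is preserved by measurable maps, the new score being the conditional expectation of the old one \cite{LY}. Hence the score of $X$ in a direction $h=(v,\lambda,\nu)\in\R^d\times\R^m\times\R$ is $\E_\theta[S_h^*\mid X]$, where
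\begin{equation}\label{eq:score}
S_h^*=\sum_{l=1}^m\big\{(A^+v)_lS_l^\mu(Z_l)+\lambda_lS_l^\sigma(Z_l)+\nu S_l^\alpha(Z_l)\big\}
\end{equation}
and $A^+=A^\top(AA^\top)^{-1}$. The Fisher information of $X$ in this direction is denoted by $I(h)$.

\subsection{The approximated score and its information}
Let $U\subset\R^d\setminus\{0\}$ be a finite set of frequencies, distinct up to sign. Let $\phi(x)$ be the vector of all $\cos(u\cdot x)$ and $\sin(u\cdot x)$, $u\in U$. Its mean $\bar\phi(\theta)$ and covariance matrix $\Sigma(\theta)$ are explicit in terms of $\varphi$. As in \cite{MS}, TMLE solves $\sum_{i=1}^n\wt S(X_i;\theta)=0$, where
\[
\wt S(x;\theta)=\frac{\partial\bar\phi(\theta)^\top}{\partial\theta}\,\Sigma(\theta)^{-1}\big(\phi(x)-\bar\phi(\theta)\big).
\]
Let $\T_U$ be the real linear span of $1$, $\cos(u\cdot x)$ and $\sin(u\cdot x)$, $u\in U$. Since $h^\top\wt S$ is the projection of the score on $\T_U$, its variance is
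\begin{equation}\label{eq:info}
\wt I_U(h)=\sup_{0\ne g\in\T_U}\frac{(\E_\theta[g(X)S_h^*])^2}{\E_\theta[g(X)^2]}.
\end{equation}
In the submodel $t\mapsto\theta+th$, TMLE has asymptotic variance $1/\wt I_U(h)$ as $n\to\infty$, provided this is finite \cite[Theorems 5.41 and 5.42]{vdV}. The best efficiency obtainable from $k$ frequencies is therefore
\[
e_k(h)=\wt I_k(h)/I(h),\qquad\text{where}\quad \wt I_k(h)=\sup_{\#U\le k}\wt I_U(h).
\]
The grid is allowed to depend on $A$, on $h$ and on the true parameter.

\subsection{Comparison with other related estimators}
\label{sec:related}
We use \eqref{eq:info} for infinite $U$ too. Trigonometric polynomials are dense in $L^2$ of any probability law. So if $U$ is a linear subspace, the closure of $\T_U$ consists of all square integrable functions of the projection of $X$ on $U$. In particular $\wt I_{\R^d}(h)=I(h)$.

For integers $k,q\ge1$, we say that $U$ has \emph{type} $(k,q)$ if it lies in a union of $k$ linear subspaces of dimension at most $q$, and we put
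\[
L=\log k+q\log m .
\]
The influence function $g$ of a regular, asymptotically linear estimator of $t$ satisfies $\E_\theta[g(X)S_h^*]=1$. If $g$ lies in the closure of $\T_U$, the asymptotic variance is thus at least $1/\wt I_U(h)$. Under their usual regularity conditions, this covers the following estimators.

\smallskip\noindent
(i) GMM, empirical likelihood and regression estimators that use the empirical ch.f.\ at $k$ points. These have type $(k,1)$.

\noindent
(ii) Estimators that combine univariate fits to $k$ projections $u_i\cdot X$, including exact likelihood fits. These also have type $(k,1)$.

\noindent
(iii) Composite likelihood estimators whose terms involve at most $q$ coordinates each. These have type $(d^q,q)$. Their efficiency in growing dimension is discussed for other models in \cite{CR}.

\section{Asymptotics of the efficiency in high dimension}
\label{sec:asy}

\subsection{An upper bound for arbitrary evaluation points}
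\label{sec:upper}
The first result is not asymptotic. It requires that no linear combination of the coordinates of $X$ is dominated by a few of the $Z_l$.

\begin{definition}
Let $0<\delta\le1$. The matrix $A$ is \emph{$\delta$-spread} if $|a_l|\le2$ for all $l$ and, for every $u\in\R^d$, at least $\delta m$ indices $l$ satisfy $|a_l\cdot u|\ge\delta|u|/\sqrt d$.
\end{definition}

For $0<b\le1$ and $h=(v,\lambda,\nu)$ put
\[
J_b(h)=\frac dm\,b^{2-\alpha}|v|^2+b^\alpha|\lambda|^2+m\,b^\alpha\log^2(e/b)\,\nu^2 .
\]

\begin{theorem}\label{thm:upper}
Let $A$ be $\delta$-spread and let $U$ have type $(k,q)$. Then for every $h$,
\[
\wt I_U(h)\le CJ_b(h),\qquad\text{where}\quad b^\alpha=\min\{1,\,Ld^{\alpha/2}/m\}.
\]
The constant depends only on $\alpha$, $K$ and $\delta$.
\end{theorem}

For example, the information retained on $\alpha$ is at most $CLd^{\alpha/2}\log^2m$. We express genericity by the following assumption.

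\medskip\noindent
{\bf (G)} The entries of $A$ are independent $N(0,1/d)$, and $(1+1/K)d\le m\le d^K$. The parameter $\theta$ and the direction $h$ may vary with $d$, with $\alpha$ fixed, but do not depend on $A$.

\medskip
The quantities $I(h)$ and $\wt I_U(h)$ are always computed for the realized matrix. Statements in probability refer to the draw of $A$ as $d\to\infty$.

\begin{lemma}\label{lem:spread}
Under {\rm(G)} there is $\delta=\delta(K)>0$ such that $A$ is $\delta$-spread with probability tending to one.
\end{lemma}

\subsection{Attainment of the bound and the threshold}
\label{sec:threshold}
Put $\gamma_*=1-\alpha/2$. We consider three kinds of unit directions, each with a reference size $\bar I(h)$ and an exponent $\kappa$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}\hline
&$h$&$\bar I(h)$&$\kappa$\\\hline
location&$(v,0,0)$, $|v|=1$&$(d/m)^{2/\alpha}$&$2/\alpha-1$\\
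scale&$(0,\lambda,0)$, $|\lambda|=1$&$d/m$&$1$\\
index&$(0,0,1)$&$d$&$1$\\\hline
\end{tabular}
\end{center}
The scale directions include both a single spectral weight and the overall scale. For $L\le d^{\gamma_*}$, the bound of Theorem \ref{thm:upper} is $C\bar I(h)(L/d^{\gamma_*})^\kappa$, with an additional logarithmic factor for the index. The next theorem shows that finite grids attain it up to a factor $d^{o(1)}$.

\begin{theorem}\label{thm:lower}
Assume {\rm(G)}, let $h$ be of one of the three kinds, and let $k=\lfloor\exp(d^\gamma)\rfloor$.

\noindent{\rm(i)} If $0<\gamma<\gamma_*$, then for every $\varepsilon_0>0$, with probability tending to one,
\[
\wt I_k(h)\ge\bar I(h)\,d^{-\kappa(\gamma_*-\gamma)-\varepsilon_0}.
\]
{\rm(ii)} If $\gamma>\gamma_*$ and $m=O(d)$, then $\bar I(h)/\wt I_k(h)=O_p(1)$.
\end{theorem}

Together with a bound on the Fisher information, the two theorems give the main result.

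\begin{theorem}\label{thm:main}
Assume {\rm(G)} and let $h$ be of one of the three kinds. Then $I(h)=\bar I(h)\,d^{o_p(1)}$, and the following hold.

\noindent{\rm(i)} If $\log k=d^{\gamma+o(1)}$ with $\gamma>0$, then
\[
\frac{\log e_k(h)}{\log d}\stackrel{p}{\to}-\kappa\,\Big(1-\frac\alpha2-\gamma\Big)_+ .
\]
{\rm(ii)} If $L\le d^{\gamma+o(1)}$ with $0\le\gamma<\gamma_*$, then uniformly over all $U$ of type $(k,q)$,
\[
\wt I_U(h)/I(h)\le d^{-\kappa(\gamma_*-\gamma)+o_p(1)}.
\]
{\rm(iii)} Let $m=O(d)$. If $\log k=o(d^{1-\alpha/2})$, then $e_k(h)\stackrel{p}{\to}0$. If $\log k\ge d^{1-\alpha/2+\varepsilon_0}$ for some fixed $\varepsilon_0>0$, then $1/e_k(h)=O_p(1)$.
\end{theorem}

\begin{remark}
The exponent can be understood as follows. Among $k$ frequencies, only those with $-\log|\varphi(u)|=O(\log k)$ turn out to matter. For a spread matrix, such a frequency acts on each $Z_l$ at a frequency $|a_l\cdot u|=O(b)$. It therefore notices only those $Z_l$ whose modulus exceeds $1/b$. There are about $mb^\alpha\approx d^{\alpha/2}\log k$ of them, whereas the likelihood can resolve $d^{1-o(1)}$.
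\end{remark}

\begin{remark}
(i) The loss persists when all of $\theta$ is unknown. Let $\mathbf I$ be the information matrix at the true value. The Cram\'er--Rao bound for the linear functional with gradient $\mathbf Ih$ is $I(h)$. By \eqref{eq:info}, the estimators of Section \ref{sec:related} have variance at least $I(h)^2/\wt I_U(h)$ for this functional.

\noindent(ii) Attainment is proved for one-dimensional submodels. We do not show that the efficiency tends to one just above the threshold, and we do not treat skewed laws. The theorems limit a class of estimating equations, and make no claim about the running time of other algorithms.
\end{remark}

\appendix

\section{Supplementary results and proofs for Section \ref{sec:upper}}
\label{app:A}
Since $\T_U$ is invariant under translation, we take $\mu=0$ in both appendices. We first bound the information in a frequency band in dimension one.

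\begin{lemma}\label{lem:band}
Let $0<b\le1$, and let $P$ be a real trigonometric polynomial with frequencies in $[-b,b]$. Then
\[
(\E[P(Z_l)S(Z_l)])^2\le Cw_b\var P(Z_l),
\]
where $w_b=b^{2-\alpha}$, $b^\alpha$, $b^\alpha\log^2(e/b)$ for $S=S_l^\mu$, $S_l^\sigma$, $S_l^\alpha$ respectively.
\end{lemma}

\begin{proof}
The function $\dot\varphi(t)=\E[e^{itZ_l}S(Z_l)]$ equals $\varphi_l(t)$ times $it$, $-\alpha|\sigma_lt|^\alpha$ or $-|\sigma_lt|^\alpha\log|\sigma_lt|$. Take a smooth compactly supported $\chi_0$ that equals $1$ on $[-1,1]$, and put $F(t)=\chi_0(t)\dot\varphi(bt)$.

The Sobolev space $H^{(1+\alpha)/2}(\R)$ is a Banach algebra, because $(1+\alpha)/2>1/2$. It contains the smooth compact truncations of $t$, $|t|^\alpha$ and $|t|^\alpha\log|t|$, whose Fourier transforms are $O(|z|^{-1-\alpha}\log|z|)$ at infinity. Expanding $\varphi_l(bt)$ in its exponential series shows that the squared norm of $F$ in this space is at most $Cb^\alpha w_b$. That is,
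\[
F(t)=\int e^{itz}\check F(z)\,dz,\qquad\int|\check F(z)|^2(1+|z|)^{1+\alpha}dz\le Cb^\alpha w_b .
\]
Checking on each exponential gives $\E[P(Z_l)S(Z_l)]=\int P(z/b)\check F(z)\,dz$. The density of $bZ_l$ is at least $cb^\alpha(1+|z|)^{-1-\alpha}$. By the Cauchy--Schwarz inequality, the square of the integral is at most $Cw_b\E[P(Z_l)^2]$. Apply this to $P-\E P(Z_l)$.
\end{proof}

The next proposition is slightly stronger than Theorem \ref{thm:upper}. The additional term $g_0$ is needed in Appendix \ref{app:B}.

\begin{proposition}\label{prop:upper}
There is $C_1=C_1(\alpha,K,\delta)\ge1$ with the following property. Let $A$ be $\delta$-spread and let $U$ have type $(k,q)$. Suppose that $b=1$, or that $C_1Ld^{\alpha/2}/m\le b^\alpha\le1$. Let $F=g(X)-g_0(Z)$, where $g\in\T_U$ and $g_0$ is a real trigonometric polynomial with frequencies in $[-b,b]^m$. Then
\[
(\E_\theta[FS_h^*])^2\le CJ_b(h)\,\E_\theta[F^2].
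\]
\end{proposition}

\begin{proof}
The spread property gives $|A^\top u|^2\ge\delta^3(m/d)|u|^2$, and so $|A^+v|^2\le C(d/m)|v|^2$. Thus $\E_\theta[(S_h^*)^2]\le CJ_1(h)$, which settles the case $b=1$.

In the other case $m\ge C_1$, and we may assume $\delta m\ge4$. Divide $\{1,\dots,m\}$ into at most $5/\delta$ groups of size at most $\delta m/2$. It suffices to prove the bound with $S_h^*$ replaced by $S_H^*$, the part of the sum \eqref{eq:score} over one group $H$.

\emph{A band-limited component.} Let $f^*$ be the probability density proportional to $(\sin(z/4)/z)^4$. Its ch.f.\ vanishes for $|t|\ge1$. Put $\beta=\delta b/(2\sqrt d)\le1$. Since
\[
\beta^{1+\alpha}f^*(\beta z)\le C\Big(\frac{\beta}{1+\beta|z|}\Big)^{1+\alpha}\le C(1+|z|)^{-1-\alpha},
\]
each $f_l$ is a mixture in which the density $\beta f^*(\beta z)$ has weight $\pi_0=c\beta^\alpha$. Generate the $Z_l$, $l\notin H$, from these mixtures. Let $\mathcal R$ be the set of indices at which this component is chosen. Given $\mathcal R$, all the $Z_l$ are independent. Those with $l\in H$ have their original law, and those with $l\in\mathcal R$ have a ch.f.\ that vanishes for $|t|\ge\beta$.

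\emph{Large frequencies are annihilated.} For $u\in U$ with $|u|>b/2$, the set
\[
N(u)=\{l\notin H:|a_l\cdot u|\ge\beta\}
\]
has at least $\delta m/2$ elements. It is determined by the membership of $u$ in $2m$ affine half-spaces. In a space of dimension $q$ there are at most $\sum_{i\le q}\binom{2m}{i}\le m^{2q}$ membership patterns. Hence there are at most $km^{2q}\le e^{2L}$ such sets. Call $\mathcal R$ good if it meets all of them. We have $\pi_0m\ge cC_1L$, so for $C_1$ large,
\[
\P(\mathcal R\text{ is not good})\le e^{2L-\pi_0\delta m/2}\le m^{-2/\alpha}\le b^2 .
\]

Let $\mathcal R$ be good and $l\in H$. If $u\in\pm U$ and $|u|>b/2$, then $\E_\theta[e^{iu\cdot X}\mid\mathcal R,Z_l]=0$, because one factor of the product vanishes. If $|u|\le b/2$, then $|a_l\cdot u|\le b$. Thus $P_l(Z_l)=\E_\theta[F\mid\mathcal R,Z_l]$ is a trigonometric polynomial with frequencies in $[-b,b]$. By Bessel's inequality, $\sum_{l\in H}\var(P_l(Z_l)\mid\mathcal R)\le\E_\theta[F^2\mid\mathcal R]$. Lemma \ref{lem:band} and the Cauchy--Schwarz inequality now give
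\[
(\E_\theta[FS_H^*\mid\mathcal R])^2\le CJ_b(h)\,\E_\theta[F^2\mid\mathcal R].
\]
If $\mathcal R$ is not good, the same holds with $J_1$ in place of $J_b$. Taking square roots and averaging over $\mathcal R$, we obtain
\[
(\E_\theta[FS_H^*])^2\le C\{J_b(h)+b^2J_1(h)\}\,\E_\theta[F^2].
\]
Finally, $b^2J_1(h)\le J_b(h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply the proposition with $g_0=0$ and bandwidth $b'=\min\{1,C_1^{1/\alpha}b\}$, and note that $J_{b'}\le CJ_b$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spread}]
The following three statements hold with probability tending to one. First, $\max_l|a_l|\le2$, by the chi-square tail bound. Second, $|A^\top u|\ge c\sqrt{m/d}\,|u|$ for all $u$. Indeed, the least singular value of $\sqrt d\,A$ is below $\sqrt m-\sqrt d-t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Third, $\|w\|_1\ge c_0\sqrt m\,|w|$ for all $w$ in the row space of $A$, with $c_0=c_0(K)>0$. This is Kashin's theorem for a uniformly distributed subspace of dimension at most $m/(1+1/K)$; see \cite{Kashin} and \cite[Chapter 6]{Pisier}.

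For $w=A^\top u$, the coordinates of modulus below $c_0|w|/(2\sqrt m)$ contribute at most $c_0\sqrt m\,|w|/2$ to $\|w\|_1$. By the Cauchy--Schwarz inequality there are at least $c_0^2m/4$ other coordinates.
\end{proof}

\section{Supplementary results and proofs for Section \ref{sec:threshold}}
\label{app:B}
We assume (G), take $d$ sufficiently large, and write $\ell=\log d$. The symbols $\P$ and $\E$ without a subscript include the randomness of $A$.

Fix $\gamma\in(0,1)$, $0<\varepsilon<\min\{\gamma,\alpha/2\}$ and $K'\ge1$. Let $\rho=\rho(d)$ satisfy
\begin{equation}\label{eq:rho}
\rho\to\infty,\qquad d^{\gamma_*-\gamma+3\varepsilon}\le\rho\le d^{1-\gamma},\qquad m/d\le\rho^{K'} .
\end{equation}
Constants may depend on $\gamma$, $\varepsilon$ and $K'$. Section \ref{sec:recover} recovers roughly the $d/\rho$ largest coordinates of $Z$ from $X$. Section \ref{sec:expand} shows that $\exp(d^\gamma)$ frequencies can imitate this procedure. Section \ref{sec:estimating} turns it into estimating functions.

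\subsection{A recovery scheme}
\label{sec:recover}
Put $j=d^{\gamma-\varepsilon}$ and $\vartheta=\gamma_*+\varepsilon<1$. Let $T\ge1$ be the least integer with $(d/j)^{\vartheta^T}\le\rho$, so that $T=O(\log\ell)$. Define
\begin{gather*}
\rho_1=\rho,\qquad\rho_t=(d/j)^{\vartheta^{T+1-t}}\quad(2\le t\le T+1),\\
\tau_t=(m\rho_t/d)^{1/\alpha},\qquad N_t=m\tau_t^{-\alpha}=d/\rho_t\ge j .
\end{gather*}
Then $\rho_{t+1}^\vartheta\le\rho_t\le\rho_{t+1}$. Since $\log\rho_t\ge\vartheta^{2-t}\log\rho$, we have $2^t=\rho_t^{o(1)}$ uniformly in $t$. If $T\ge2$, then $\rho_T\le d^{\gamma_*+\varepsilon}j^{\alpha/2-1}$, while $\rho\ge d^{\gamma_*+2\varepsilon}/j$. Hence
\begin{equation}\label{eq:budget}
(\tau_T/\tau_1)^2=(\rho_T/\rho)^{2/\alpha}\le j\,d^{-c}.
\end{equation}
This also holds, trivially, if $T=1$. It is here that the exponent $1-\alpha/2$ enters the construction.

Choose disjoint blocks of rows of $A$, numbered $0,\dots,T+1$, with the first row in block $0$. Their sizes are $d_t=\lfloor2^{-t-2}d\rfloor$ for $t\le T$, and $d_{T+1}=\lceil j\ell^2\rceil$. All of these exceed $j$. Let $A_t$ be the $t$th block multiplied by $\sqrt{d/d_t}$. Let $x_t$ be the corresponding part of $x\in\R^d$, multiplied by the same factor. Thus $A_t$ has independent $N(0,1/d_t)$ entries, and $x_t=A_tZ$ when $x=X$.

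Let $M\ge8d$ be a fixed power of $d$ with $\P(|Z|>M/4)\le m^{-4}$. Let $\mathcal C$ be the set of integer vectors in $[-5M,5M]^m$ with at most $C_0j$ nonzero entries, where $C_0$ is the constant in \eqref{eq:compress} below. Then $\log\#\mathcal C=O(j\ell)$.

Let $\chi$ be the function of period $4$ that equals $z$ on $[-1,1]$ and $2-z$ on $[1,3]$. It is $1$-Lipschitz, and the moduli of its Fourier coefficients sum to $1$. It acts on vectors coordinatewise.

With independent standard normal vectors $G_1,\dots,G_{T+1}$, the scheme starts from
\begin{gather*}
W=\mathbf 1\{|x_{T+1}+G_{T+1}|\le M\},\\
\hat Z_{T+1}=\arg\min_{z\in\mathcal C}|x_{T+1}+G_{T+1}-A_{T+1}z|,
\end{gather*}
ties being broken in a fixed order. For $t=T,\dots,1$ it sets
\begin{equation}\label{eq:scheme}
\begin{split}
y_t&=\hat Z_{t+1}+A_t^\top(x_t-A_t\hat Z_{t+1})+(\tau_t/\ell)\,G_t,\\
\hat Z_t&=y_t-\tau_t\,\chi(y_t/\tau_t).
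\end{split}
\end{equation}
These are defined for every $x$. In probabilistic statements they are evaluated at $x=X$, and we write $E_t=Z-\hat Z_t$.

\begin{lemma}\label{lem:gauss}
Let $B$ be an $n\times m$ matrix with independent $N(0,1/n)$ entries, where $n\ge j$. Let $E\in\R^m$ be fixed and $s=|BE|/\sqrt n$. On an enlarged probability space,
\[
(B^\top B-\Id)E=sG+\zeta E,
\]
where $G$ is standard normal in $\R^m$, and each moment of $\sqrt n\,\zeta$ is bounded by a constant depending only on its order. With probability at least $1-4e^{-j}$, we have $s\le3|E|/\sqrt n$ and $|\zeta|\le C\sqrt{j/n}$.
\end{lemma}

\begin{proof}
Let $E\ne0$. The restriction of $B$ to $E^\perp$ is independent of $BE$. So the component of $B^\top BE$ in $E^\perp$ is $s$ times a standard normal vector of $E^\perp$. Complete that vector to $G$ by adding an independent normal component along $E$. The identity then holds with
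\[
\zeta=|BE|^2/|E|^2-1-s\,G\cdot E/|E|^2 .
\]
Since $n|BE|^2/|E|^2$ is chi-square with $n$ degrees of freedom, the remaining claims follow from the usual tail bounds.
\end{proof}

\begin{lemma}\label{lem:recover}
There is a constant $C_2$ such that, with $R_t=C_2\sqrt{N_t}\,\tau_t$,
\[
\P(W=0)\le2m^{-4},\qquad\P(W=1\text{ and }|E_t|>R_t\text{ for some }t)\le e^{-j/2}.
\]
Moreover, $R_t+R_{t+1}\le\sqrt d\,\tau_t$ for $1\le t\le T$.
\end{lemma}

\begin{proof}
The variables $(|Z_l|/2\tau_t)^2\wedge1$ are independent, lie in $[0,1]$, and have mean at most $C\tau_t^{-\alpha}$. By Chernoff's bound, for a suitable $C_0$ and each $t$,
\begin{equation}\label{eq:compress}
\sum_l(|Z_l|\wedge2\tau_t)^2\le C_0N_t\tau_t^2
\end{equation}
except with probability $e^{-N_t}\le e^{-j}$. We work on these events.

\emph{The start.} Condition on $Z$ and take a union bound over $\mathcal C$. Except with probability $(1+2\#\mathcal C)e^{-cd_{T+1}}\le e^{-j}$, we have $|G_{T+1}|\le2\sqrt{d_{T+1}}$ and
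\[
\tfrac12|Z-z|\le|A_{T+1}(Z-z)|\le2|Z-z|\qquad\text{for all }z\in\mathcal C .
\]
Taking $z=0$, we see that $|Z|\le M/4$ implies $W=1$, and that $W=1$ implies $|Z|\le4M$. This gives the first claim.

Suppose $W=1$. Round the coordinates with $|Z_l|>\tau_{T+1}$ to the nearest integer, and set the others to zero. By \eqref{eq:compress}, the resulting vector $z^*$ lies in $\mathcal C$, and $|Z-z^*|^2\le C_0j\tau_{T+1}^2$. By the definition of $\hat Z_{T+1}$, and since $\tau_{T+1}\ge\ell$,
\[
|E_{T+1}|\le4|Z-z^*|+4|G_{T+1}|\le R_{T+1}
\]
for a suitable $C_2\ge2\sqrt{C_0}$.

\emph{The iteration.} Suppose $|E_{t+1}|\le R_{t+1}$. Since $2/\alpha-1=2\gamma_*/\alpha$ and $\vartheta>\gamma_*$,
\begin{equation}\label{eq:noise}
\frac{R_{t+1}^2}{d_t\tau_t^2}\le C2^t\rho_{t+1}^{2/\alpha-1}\rho_t^{-2/\alpha}
\le C2^t\rho_t^{(2/\alpha)(\gamma_*/\vartheta-1)}\le\rho_t^{-c}.
\end{equation}
Together with $R_t=C_2\sqrt{d/\rho_t}\,\tau_t$, this proves the last claim of the lemma.

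The block $A_t$ is independent of $E_{t+1}$. By Lemma \ref{lem:gauss},
\[
\xi:=y_t-Z=sG+\zeta E_{t+1}+(\tau_t/\ell)G_t .
\]
We have $E_t=\tau_t\chi((Z+\xi)/\tau_t)-\xi$. Adding and subtracting $\tau_t\chi(\xi/\tau_t)$ shows that its $l$th coordinate has modulus at most $|Z_l|\wedge2\tau_t+2(|\xi_l|-\tau_t)_+$. Therefore
\begin{equation}\label{eq:step}
|E_t|\le\sqrt{C_0N_t}\,\tau_t+2\dist(\xi,[-\tau_t,\tau_t]^m).
\end{equation}

A standard normal variable $G'$ satisfies $\E(|G'|-r)_+^2\le e^{-r^2/2}$ for $r\ge0$. Hence, by Gaussian concentration, for any fixed $\bar s>0$ and except with probability $e^{-j}$,
\[
\sup_{0\le s\le\bar s}\dist\big(sG,[-\tau_t/2,\tau_t/2]^m\big)\le\bar s\big(\sqrt m\,e^{-\tau_t^2/(16\bar s^2)}+\sqrt{2j}\big).
\]
Apply this to $G$ with $\bar s=3R_{t+1}/\sqrt{d_t}$, and to $G_t$ with $\bar s=\tau_t/\ell$. In both cases $\bar s=o(\tau_t)$ and $\tau_t^2/\bar s^2\ge8\log(m/N_t)$. This follows from \eqref{eq:noise} and from $m/N_t\le\min\{\rho_t^{K'+1},m\}$. So both distances are $o(\sqrt{N_t}\,\tau_t)$, uniformly in $t$. On the event in Lemma \ref{lem:gauss}, the same is true of $|\zeta||E_{t+1}|\le C\sqrt{j/d_t}\,R_{t+1}$.

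Thus \eqref{eq:step} gives $|E_t|\le R_t$, except with conditional probability $6e^{-j}$. The exceptional probabilities add up to at most $CTe^{-j}\le e^{-j/2}$.
\end{proof}

\subsection{Trigonometric expansion of the scheme}
\label{sec:expand}
Let $\E'$ denote integration over $G_1,\dots,G_{T+1}$ only, and put
\[
\Phi_t(w;x)=\E'\big[We^{iw\cdot\hat Z_t}\big],\qquad w\in\R^m,\ x\in\R^d .
\]
Let $\Upsilon_0\sim N(0,\Id/d_0)$ in $\R^{d_0}$, and let $\Upsilon_1,\dots,\Upsilon_T$ be uniform on $(0,1)$. These are independent of each other and of everything else. Put $\F_t=\sigma(A_s,\Upsilon_s:s<t)$. The scheme runs through the blocks in decreasing order, so $\F_t$ is independent of $(W,\hat Z_t,\hat Z_{t+1})$.

Call a random vector $w\in\R^m$ \emph{$B$-flat} if
\[
\|w\cdot z\|_{L^p}\le B\sqrt{p/d}\,|z|\qquad\text{for all }z\in\R^m\text{ and }2\le p\le j .
\]
For fixed $\omega$ and $z$, the variable $A_t\omega\cdot A_tz-\omega\cdot z$ is an average of $d_t$ independent centered subexponential variables. By Bernstein's inequality, its $L^p$ norm is at most $C|\omega||z|\sqrt{p/d_t}$ for $p\le d_t$. Consequently, if $t\le T$ and $\omega$ is independent of $A_t$ with $|\omega|\le B$, then
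\begin{equation}\label{eq:flat}
(A_t^\top A_t-\Id)\,\omega\quad\text{is }C2^{t/2}B\text{-flat}.
\end{equation}

Set
\[
Q=2^T\ell^3,\qquad B_t=Q^t/\tau_1,\qquad D_t=\lceil200B_t^2\tau_t^2\rceil,\qquad N=md^2 .
\]
Since $T=O(\log\ell)$, we have $Q^T=d^{o(1)}$. With \eqref{eq:budget} this gives
\begin{equation}\label{eq:degrees}
D_1\ge\ell^6,\qquad D_{t+1}\ge\ell^6D_t,\qquad D_T\le j\,d^{-c}.
\end{equation}
The next lemma removes one step of the scheme.

\begin{lemma}\label{lem:onestep}
Let $1\le t\le T$, and let $w$ be $\F_t$-measurable and $B_t$-flat. There are $\F_{t+1}$-measurable $\Gamma\in\mathbb C$, $u\in\R^d$ and $w'\in\R^m$ such that $|\Gamma|\le e(2N)^{D_t}$, the vector $w'$ is $B_{t+1}$-flat, and
\[
\big\|\Phi_t(w;X)-\E_{\Upsilon_t}\big[\Gamma e^{iu\cdot X}\Phi_{t+1}(w';X)\big]\big\|_{L^2(\P)}\le3e^{-D_t}.
\]
\end{lemma}

\begin{proof}
We omit the index $t$ from $B_t$, $D_t$ and $\tau_t$.

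\emph{Step 1: lowering the frequency.} Let
\[
P(z)=\sum_{r<D}\binom Nr(z-1)^r=\sum_{r<D}p_rz^r
\]
be the Taylor polynomial of $z^N$ at $1$. Then $\sum_r|p_r|\le(2N)^D$. Taylor's formula along a chord of the unit circle gives
\[
|e^{iy}-P(e^{iy/N})|\le\binom ND|e^{iy/N}-1|^D\le|y|^D/D!,\qquad y\in\R .
\]
Put $\Delta=\hat Z_t-\hat Z_{t+1}$ and $\Omega=\{\|w\|_1\le emB\}$. Flatness with $p=j$ and Markov's inequality give $\P(\Omega^c)\le e^{-j}$. We replace $We^{iw\cdot\hat Z_t}$ by
\begin{equation}\label{eq:replace}
\mathbf 1_\Omega\,We^{iw\cdot\hat Z_{t+1}}P(e^{iw\cdot\Delta/N}).
\end{equation}
The vector $w$ is independent of $\Delta$, and $2D\le j$. So on $\Omega\cap\{|\Delta|\le\sqrt d\,\tau\}$ the error has $L^2$ norm at most
\[
(B\tau\sqrt{2D})^D/D!\le\big(e\sqrt2\,B\tau/\sqrt D\big)^D\le e^{-D}.
\]
The error vanishes if $W=0$. By Lemma \ref{lem:recover}, the remaining event has probability at most $2e^{-j/2}$, and there the error is at most $2(2N)^D$. Since $D\log N=o(j)$, the total error is at most $2e^{-D}$ in $L^2$. Applying $\E'$ does not increase it.

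\emph{Step 2: Fourier expansion.} By \eqref{eq:scheme}, the $r$th term of \eqref{eq:replace} is
\[
\mathbf 1_\Omega\,p_r\,We^{i(1-r/N)w\cdot\hat Z_{t+1}}\,e^{i(r/N)w\cdot y_t}\,e^{-i(r/N)\tau\,w\cdot\chi(y_t/\tau)} .
\]
The last factor has a Fourier series $\sum_{n\in\mathbb Z^m}c_{r,n}e^{i\pi n\cdot y_t/(2\tau)}$. The sum of the moduli of Fourier coefficients is submultiplicative. So on $\Omega$,
\[
\sum_n|c_{r,n}|\le\exp(D\tau\|w\|_1/N)\le e,
\]
where we used $eDB\tau\le D^{3/2}\le d^2$. Write $\omega=(r/N)w+\pi n/(2\tau)$. Neither $W$ nor $\hat Z_{t+1}$ involves $G_t$. Applying $\E'$ to the term $(r,n)$ therefore gives
\[
\mathbf 1_\Omega\,p_rc_{r,n}\,e^{-\tau^2|\omega|^2/(2\ell^2)}\,e^{iA_t\omega\cdot x_t}\,\Phi_{t+1}(w';x),
\]
where
\[
w'=(1-r/N)w-(A_t^\top A_t-\Id)\,\omega .
\]
Discard the terms with $|\omega|>\ell^2\sqrt D/\tau$. This changes the sum by at most $e(2N)^De^{-\ell^2D/2}\le e^{-D}$.

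\emph{Step 3: sampling a term.} The remaining coefficients are $\F_t$-measurable, and their moduli sum to at most $e(2N)^D$. Use $\Upsilon_t$ to draw one term with probability proportional to the modulus of its coefficient. Let $\Gamma$ be the phase of that coefficient times the sum of the moduli. If all coefficients vanish, take $\Gamma=0$, $r=0$ and $\omega=0$. This gives the stated form, with $u\cdot x=A_t\omega\cdot x_t$.

The selected $\omega$ is independent of $A_t$, and $|\omega|\le15\ell^2B$. By \eqref{eq:flat} and $0\le1-r/N\le1$, the vector $w'$ is flat with constant $B+C2^{T/2}\ell^2B\le QB=B_{t+1}$.
\end{proof}

\begin{proposition}\label{prop:expand}
Let $g$ be the real part of a sum of $O(m)$ functions of the form
\[
x\mapsto\E_{\Upsilon_0}\big[\Gamma e^{iu\cdot x}\Phi_1(w;x)\big],
\]
where $(\Gamma,u,w)$ is $\F_1$-measurable, $|\Gamma|\le C$, and $w$ is $(C/\tau_1)$-flat. With probability tending to one, there are a set $U$ with $\#U\le\exp(d^\gamma)$ and a function $\tilde g\in\T_U$ such that
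\[
\E_\theta\big[(g(X)-\tilde g(X))^2\big]\le e^{-\ell^2}.
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:onestep} to each summand, for $t=1,\dots,T$ in turn. By \eqref{eq:degrees}, the accumulated error in $L^2(\P)$ is at most
\[
Cm\sum_{t=1}^Te^{-D_t}\prod_{s<t}\big\{e(2N)^{D_s}\big\}\le Cm\sum_{t=1}^Te^{-D_t/2}\le e^{-\ell^2}.
\]
The product of the $T$ new factors $\Gamma$ has modulus at most $e^j$.

It remains to expand $\Phi_{T+1}(w;x)$. As a function of $x_{T+1}$, it is the convolution of the standard normal density with a function that is bounded by $1$ and vanishes outside the ball of radius $M$. For every $w$ it is thus the Fourier transform of a complex measure of total variation at most $(2M)^{d_{T+1}}$.

Altogether, $g$ is within $e^{-\ell^2}$ in $L^2(\P)$ of
\[
g_1(x)=\operatorname{Re}\int e^{iu\cdot x}\,\mathfrak m(du),
\]
where $\mathfrak m$ depends on $A$ but not on $Z$, and has total variation at most $\exp(j\ell^4)$. By Markov's inequality, $\E_\theta[(g-g_1)^2]\le e^{-\ell^2}/4$ with probability tending to one.

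Fix $A$, and draw $k=\lfloor\exp(d^\gamma)\rfloor$ independent frequencies from the normalization of $|\mathfrak m|$. The resulting Monte Carlo average for $g_1$ has variance at most $\exp(2j\ell^4)/k\le e^{-\ell^2}/4$ at every $x$. So some draw gives $\tilde g$ with $\E_\theta[(g_1-\tilde g)^2]\le e^{-\ell^2}/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\label{sec:estimating}
Suppose that \eqref{eq:rho} holds, and that either $\gamma<\gamma_*$ or $m=O(d)$. We show that
\begin{equation}\label{eq:goal}
\bar I(h)/\wt I_k(h)=O_p(\rho^\kappa\log^2\rho),\qquad k=\lfloor\exp(d^\gamma)\rfloor .
\end{equation}
Part (i) follows on taking $\rho=d^{\gamma_*-\gamma+3\varepsilon}$ with $\varepsilon$ small. For part (ii) we may assume $\gamma<1$, and we take $3\varepsilon<\gamma-\gamma_*$. Then \eqref{eq:goal} holds for every sequence $\rho$ that tends to infinity sufficiently slowly. This forces the left side to be $O_p(1)$.

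Write $\tau=\tau_1$, and recall that $R_1^2/d=C_2^2\tau^2/\rho$.

\medskip\noindent{\bf Location.}
The law of $A$ is invariant under rotations of $\R^d$, so we may take $v$ to be the first coordinate vector. Let $\mathsf a$ be the first row of $A$ and $x^{(1)}$ the first coordinate of $x$. Put
\[
g(x)=\E'\big[W\sin\big((x^{(1)}-\mathsf a\cdot\hat Z_1)/\tau\big)\big]
=\operatorname{Im}\big\{e^{ix^{(1)}/\tau}\Phi_1(-\mathsf a/\tau;x)\big\}.
\]
The vector $\mathsf a/\tau$ is $(1/\tau)$-flat, so Proposition \ref{prop:expand} applies.

At $x=X$ the argument of the sine is $\mathsf a\cdot E_1/\tau$. Given $(W,E_1)$, it is centered normal with variance $|E_1|^2/(d\tau^2)$. Lemma \ref{lem:recover} therefore gives $\E[g(X)^2]\le C/\rho$. Since $W$ and $\hat Z_1$ do not involve $x^{(1)}$,
\[
\tau\,\E_\theta[g(X)S_h^*]=\tau\,\E_\theta[\partial_1g(X)]=\E_\theta\E'[W\cos(\mathsf a\cdot E_1/\tau)].
\]
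The right side is at most $1$ and its mean tends to $1$. So it tends to $1$ in probability.

As $\E_\theta[(S_h^*)^2]=O_p(1)$ and $\tau,\rho\le d^C$, passing from $g$ to $\tilde g$ does not affect these orders. By \eqref{eq:info}, $1/\wt I_k(h)=O_p(\tau^2/\rho)$. This gives \eqref{eq:goal}, because $\tau^2/\rho=\rho^{2/\alpha-1}/\bar I(h)$.

\medskip\noindent{\bf Scale and index.}
For a scale direction let $\lambda$ be the given unit vector. For the index put $\lambda_l=m^{-1/2}$ in the construction below. Set
\[
b=\frac1{\tau\log\rho},\qquad\eta=\frac1{\sqrt\rho\,\log\rho},
\qquad\text{so that}\qquad b^\alpha=\frac{d}{m\rho\log^\alpha\rho}.
\]
Fix an integer $p$ with $2p-1\ge K'+2$. Then $\eta^{4p-2}\le b^\alpha$. Let
\[
\psi(z)=\sin^{2p}z=\sum_{|r|\le2p}\psi_re^{irz},\qquad
\Psi_l(s)=\sum_r\psi_r\,\varphi_l(rb)\,e^{-r^2b^2s^2/2}.
\]
Thus $\Psi_l(s)$ is the mean of $\psi(b(Z_l+sG'))$, with $G'$ an independent standard normal variable. Define
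\[
Y=\hat Z_1+A_0^\top(x_0-A_0\hat Z_1),\qquad s=|x_0-A_0\hat Z_1|/\sqrt{d_0},
\]
and
\begin{align*}
g(x)&=\E'\Big[W\sum_l\lambda_l\{\psi(bY_l)-\Psi_l(s)\}\Big],\\
g_0(Z)&=\sum_l\lambda_l\{\psi(bZ_l)-\Psi_l(0)\}.
\end{align*}

\emph{Step 1: Proposition \ref{prop:expand} applies to $g$.} The term $e^{irbY_l}$ has the required form, with $w$ equal to $-rb$ times the $l$th column of $A_0^\top A_0-\Id$. This vector is $Cb$-flat by \eqref{eq:flat}. Moreover,
\[
e^{-r^2b^2s^2/2}=\E_{\Upsilon_0}\exp\{irb\,\Upsilon_0\cdot(x_0-A_0\hat Z_1)\}.
\]
Here $w=-rbA_0^\top\Upsilon_0$. Conditioning on $\Upsilon_0$ shows that it is $Cb$-flat as well. Let $U$ and $\tilde g$ be given by the proposition.

\emph{Step 2: $g$ is close to $g_0$.} We claim that
\begin{equation}\label{eq:close}
\E\big[(g(X)-g_0(Z))^2\big]\le C\eta^2b^\alpha .
\end{equation}
By Jensen's inequality we may drop $\E'$. Lemma \ref{lem:gauss}, applied to $A_0$ conditionally on $(Z,W,E_1)$, gives
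\[
Y=Z+sG+\zeta E_1,
\]
with $G=(G^{(l)})$ standard normal and independent of $Z$. Put $\bar s=3R_1/\sqrt{d_0}$, so that $b\bar s\le C\eta$. The event
\[
\mathcal E=\{W=1,\ |E_1|\le R_1,\ s\le\bar s\}
\]
fails with probability at most $3m^{-4}$. Both sums are bounded by $\sqrt m$, so $\mathcal E^c$ contributes $O(m^{-3})=O(\eta^2b^\alpha)$ to \eqref{eq:close}.

We have $|\psi'(z)|\le C(|z|\wedge1)^{2p-1}$. For $0\le t\le\bar s$,
\begin{equation}\label{eq:Xi}
\big(|b(Z_l+tG^{(l)})|\wedge1\big)^{4p-2}\le C\,\Xi_l,\qquad
\Xi_l:=(|bZ_l|\wedge1)^2+|\eta G^{(l)}|^{4p-2},
\end{equation}
and $\E(|bZ_l|\wedge1)^2\le Cb^\alpha$. Let
\[
H(t)=\sum_l\lambda_l\{\psi(b(Z_l+tG^{(l)}))-\Psi_l(t)\},
\]
so that $H(0)=g_0(Z)$. For fixed $t\le\bar s$, the derivative $H'(t)$ is a sum of independent centered variables. By \eqref{eq:Xi}, $\E[H'(t)^2]\le Cb^{2+\alpha}$. Hence
\[
\E\sup_{t\le\bar s}|H(t)-H(0)|^2\le\bar s\int_0^{\bar s}\E[H'(t)^2]\,dt\le C\eta^2b^\alpha .
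\]

It remains to account for $\zeta E_1$. On $\mathcal E$ we have $b|\zeta E_1|\le C\eta\zeta'$, where $\zeta'=\sqrt{d_0}\,|\zeta|$. The mean value theorem and the Cauchy--Schwarz inequality give
\[
\Big|\sum_l\lambda_l\{\psi(bY_l)-\psi(b(Z_l+sG^{(l)}))\}\Big|
\le C\eta\zeta'\Big(\sum_l\lambda_l^2\,\Xi_l\Big)^{1/2}+C(\eta\zeta')^{2p}.
\]
Given $(Z,W,E_1)$, the variables $\zeta'$ and $G^{(l)}$ have bounded moments of each order. So the right side has second moment at most $C\eta^2(b^\alpha+\eta^{4p-2})\le C\eta^2b^\alpha$. This proves \eqref{eq:close}. It follows that
\begin{equation}\label{eq:close2}
\E_\theta\big[(\tilde g(X)-g_0(Z))^2\big]=O_p(\eta^2b^\alpha).
\end{equation}

\emph{Step 3: the information in $g_0$.} By independence, $\E[g_0(Z)^2]\le Cb^\alpha$. Put $c_\psi=-\sum_r\psi_r|r|^\alpha$. Since $\psi(z)=-\sum_r\psi_r(1-\cos rz)$, this number is a positive multiple of $\int\psi(z)|z|^{-1-\alpha}dz$, so $c_\psi>0$. Differentiate $\Psi_l(0)=\sum_r\psi_r\exp(-|rb\sigma_l|^\alpha)$. As $b\to0$ we obtain, uniformly in $l$,
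\[
\frac{\partial\Psi_l(0)}{\partial\log\sigma_l}=\alpha(b\sigma_l)^\alpha(c_\psi+o(1)),\qquad
\frac{\partial\Psi_l(0)}{\partial\alpha}=(b\sigma_l)^\alpha(c_\psi+o(1))\log b .
\]
These derivatives are the covariances of $\psi(bZ_l)$ with the two scores. For both kinds of directions, therefore,
\begin{equation}\label{eq:signal}
(\E_\theta[g_0(Z)S_h^*])^2\ge c\,b^\alpha J_b(h).
\end{equation}

\emph{Step 4: transfer to $\tilde g$.} When $m/d$ is large, the Cauchy--Schwarz inequality is too weak for this step, and we use the upper bound of Appendix \ref{app:A}. Let $b_*=(d/m)^{1/\alpha}$ if $\gamma<\gamma_*$, and let $b_*=1$ otherwise. In the first case $U$ has type $(k,1)$ with $L=o(d^{\gamma_*})$. So in both cases $b_*$ is admissible in Proposition \ref{prop:upper}, on the event of Lemma \ref{lem:spread}. Also $2pb\le b_*$ and $b_*^\alpha\le Cd/m$, whence
\[
J_{b_*}(h)\le(b_*/b)^\alpha J_b(h)\le C\rho(\log\rho)^\alpha J_b(h).
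\]
Proposition \ref{prop:upper} and \eqref{eq:close2} give
\[
\big(\E_\theta[(\tilde g(X)-g_0(Z))S_h^*]\big)^2=O_p\big((\log\rho)^{\alpha-2}\big)\,b^\alpha J_b(h).
\]
This is negligible compared with \eqref{eq:signal}. Moreover, $\E_\theta[\tilde g(X)^2]\le Cb^\alpha$ with probability tending to one. Thus, with probability tending to one,
\[
\wt I_k(h)\ge cJ_b(h)\ge c\,\bar I(h)/(\rho\log^2\rho).
\]
This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:main}}
We need an upper bound for the Fisher information that remains sharp when $m/d$ is large.

\begin{lemma}\label{lem:fisher}
Under {\rm(G)}, $\E I(h)\le C\bar I(h)$ for location and scale, and $\E I(h)\le C\ell^2\bar I(h)$ for the index.
\end{lemma}

\begin{proof}
Each $Z_l$ is $\sigma_l\sqrt{2V_l}$ times an independent standard normal variable, where $\E e^{-tV_l}=e^{-t^a}$ and $a=\alpha/2$. By Kanter's representation \cite{Kanter} we may take
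\[
V_l=\frac{\sin(a\Theta_l)}{(\sin\Theta_l)^{1/a}}\Big(\frac{\sin((1-a)\Theta_l)}{\mathsf e_l}\Big)^{(1-a)/a},
\]
with $\Theta_l$ uniform on $(0,\pi)$ and $\mathsf e_l$ standard exponential, all independent. Locally uniformly in $\alpha$,
\[
|\partial_\alpha\log V_l|\le C(1+|\log(\pi-\Theta_l)|+|\log\mathsf e_l|).
\]
The right side has an exponential tail, so $\E\max_l(\partial_\alpha\log V_l)^2\le C\ell^2$.

The law of $(\Theta_l,\mathsf e_l)_{l\le m}$ does not depend on $\theta$. Given these variables, $X$ is normal with mean $\mu$ and covariance $ADA^\top$, where $D=\operatorname{diag}(2\sigma_l^2V_l)$. For a trigonometric polynomial $g$ we may differentiate $\E_\theta g(X)$ under the outer expectation, by dominated convergence. So \eqref{eq:info} with $U=\R^d$ and the Cauchy--Schwarz inequality bound $I(h)$ by the mean of the Gaussian information
\[
v^\top(ADA^\top)^{-1}v+\tfrac12\operatorname{tr}(\Pi\Lambda\Pi\Lambda).
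\]
Here $\Pi=D^{1/2}A^\top(ADA^\top)^{-1}AD^{1/2}$ is an orthogonal projection of rank $d$, and $\Lambda=\operatorname{diag}(2\lambda_l+\nu\,\partial_\alpha\log V_l)$. The trace is at most $\sum_l\Lambda_{ll}^2\Pi_{ll}$. This proves the claim for the index.

If all $\sigma_l$ are equal, then $\E\Pi_{ll}=d/m$ by exchangeability. Unequal scales change $\Pi_{ll}$ by a factor of at most $K^4$. This proves the claim for scale.

For location, take $n=\lceil(1+1/K)d\rceil$ disjoint groups of $\lfloor m/n\rfloor$ indices. In each group select the index with the largest $V_l$. Let $V_1^*,\dots,V_n^*$ be the selected values and $A_*$ the matrix of the selected columns. This is a Gaussian matrix independent of the $V_l$. Then
\[
v^\top(ADA^\top)^{-1}v=\min_{Aw=v}w^\top D^{-1}w\le C\sum_{i\le n}(A_*^+v)_i^2/V_i^* .
\]
The mean of the inverse Wishart law gives $\E|A_*^+v|^2=d/(n-d-1)\le C$. Also $\P(V_l<1/t)\le\exp(-ct^a)$ for all $t>0$. For bounded $t$ this follows from the upper tail of $V_l$, and for large $t$ from $\P(V_l<1/t)\le e\,\E e^{-tV_l}$. Hence
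\[
\E[1/V_i^*]\le\int_0^\infty\exp(-c\lfloor m/n\rfloor t^a)\,dt\le C(d/m)^{2/\alpha}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Letting $\gamma\uparrow\gamma_*$ in Theorem \ref{thm:lower}(i), and using Lemma \ref{lem:fisher}, we obtain $I(h)=\bar I(h)d^{o_p(1)}$. Part (ii) now follows from Theorem \ref{thm:upper} and Lemma \ref{lem:spread}.

The upper bound in (i) is (ii) when $\gamma<\gamma_*$, and is $e_k\le1$ otherwise. For the lower bound, use the monotonicity of $\wt I_k$ in $k$, and Theorem \ref{thm:lower}(i) with an exponent increasing to $\min\{\gamma,\gamma_*\}$.

Let $m=O(d)$. With probability tending to one, $I(h)\le\E_\theta[(S_h^*)^2]\le C\bar I(h)$. So Theorem \ref{thm:lower}(ii) gives the second claim of (iii). It also gives $\bar I(h)/I(h)=O_p(1)$. If $\log k=o(d^{\gamma_*})$, then $b\to0$ in Theorem \ref{thm:upper}, and $J_b(h)=o(\bar I(h))$. This gives the first claim.
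\end{proof}

\end{document}
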